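# The price of self-normalization in the Wilcoxon change-point test for long-range dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the self-normalized Wilcoxon change-point test with the Wilcoxon test that is given the true normalization. For subordinated Gaussian data of any Hermite rank $m$, we determine the smallest local level shift that each test detects, up to constant factors and jointly in both error probabilities. For $m\le2$, self-normalization costs power. For $m\ge3$, it gains an unbounded factor at small significance levels, even over the two-sample test that knows the change location. The order is reversed when the level is fixed and the shift grows, and we find the exact exponential rate at which the Wilcoxon test then misses the change. Finally, we determine the best use of the self-normalizer. It cannot improve the order of the detectable shift if $m\le2$, and it should be raised to the power $m/(m-1)$ if $m\ge3$.

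## 1 Introduction

Let $X_1,\dots,X_n$ be observations of the form
$$X_i=\mu_i+G(\xi_i).$$
Here $(\xi_i)$ is a stationary standard Gaussian sequence with $\operatorname{Cov}(\xi_1,\xi_{k+1})\sim k^{-D}\mathcal L(k)$, and $\mathcal L$ is slowly varying. The variable $G(\xi_1)$ is centered and square integrable, with distribution function $F$ and bounded density $f$. Under the hypothesis, all $\mu_i$ are equal. Under the alternative, they jump by $h_n$ after time $\lfloor n\tau\rfloor$.

Let $\mathrm{He}_q$ be the Hermite polynomials and put $J_q(x)=\mathrm E\big(\mathrm{He}_q(\xi_1)1_{\{G(\xi_1)\le x\}}\big)$. The Hermite rank $m$ is the least $q\ge1$ with $J_q\not\equiv0$. We assume that
$$0<D<\frac1m,\qquad \bar J=\frac1{m!}\int J_m\,dF\ne0 .$$
With $d_n^2=\operatorname{Var}\sum_{i\le n}\mathrm{He}_m(\xi_i)$, the Wilcoxon process is
$$W_n(\lambda)=\frac1{nd_n}\sum_{i\le\lfloor n\lambda\rfloor}\ \sum_{j>\lfloor n\lambda\rfloor}\Big(1_{\{X_i\le X_j\}}-\frac12\Big).$$

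For a function $z$ on $[0,1]$, write $z^\circ(t)=z(t)-tz(1)$ and $\|z\|=\sup|z|$. Let $\delta_\tau(t)=\min(t,\tau)-t\tau$. Dehling, Rooch and Taqqu (2013, 2017) proved that if $nh_n/d_n\to c$, then
$$W_n/\bar J\ \overset{\mathcal D}{\longrightarrow}\ Z_m^\circ+s\delta_\tau,\qquad s=\frac c{\bar J}\int f^2(x)\,dx. \tag{1}$$
Here $Z_m$ is the Hermite process of order $m$ with Hurst parameter $H=1-mD/2$ and $\operatorname{Var}Z_m(1)=1$; see Taqqu (1979). We call $s$ the standardized height of the shift.

Their test rejects if $\|W_n/\bar J\|$ exceeds the $(1-\alpha)$-quantile $u_\alpha$ of $\|Z_m^\circ\|$. It requires $d_n$ and $\bar J$. Betken (2016) removed this requirement by self-normalization and found the limit of the resulting statistic under the same alternatives. We ask how much larger a shift must be if it is to be detected by the self-normalized test. It turns out that from rank three on, it may be much smaller.

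## 2 Main Results

Self-normalization of the kind considered here goes back to Kiefer, Vogelsang and Bunzel (2000) and Lobato (2001). Shao and Zhang (2010) adapted it to change-points, and X. Shao (2011) to long memory. The usual finding is a more accurate size at the cost of some power; see the survey of X. Shao (2015).

Under long memory, Dehling, Rooch and Taqqu (2017) and Betken and Wendler (2022) compare the efficiency of rank tests and CUSUM tests. Betken and Wendler (2018) compare the two normalizations of the Wilcoxon test by simulation. For independent data, studentization is known to tame heavy tails and thereby to affect Bahadur efficiency; see He and Shao (1996) and Q.-M. Shao (1997). In our setting the summands are bounded, and the effect comes from the dependence alone.

Fix $0<\tau_1<\tau_2<1$ and assume $\tau\in[\tau_1,\tau_2]$. Let $R_i$ be the rank of $X_i$, let $\bar R_{j,k}$ be the mean of $R_j,\dots,R_k$, and put $\Sigma_t(j,k)=\sum_{i=j}^t(R_i-\bar R_{j,k})$. The self-normalized statistic is
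$$T_n=\max_{\lfloor n\tau_1\rfloor\le k\le\lfloor n\tau_2\rfloor}\frac{|\Sigma_k(1,n)|}{\big\{\frac1n\sum_{t\le k}\Sigma_t^2(1,k)+\frac1n\sum_{t>k}\Sigma_t^2(k+1,n)\big\}^{1/2}}.$$
Let $V_\lambda(z)$ be the $L^2[0,1]$-distance between $z$ and its piecewise linear interpolant at $0,\lambda,1$. Betken (2016) proved that, in the situation of (1),
$$T_n\overset{\mathcal D}{\longrightarrow}T(Z_m+s\delta_\tau),\qquad T(z)=\sup_{\lambda\in[\tau_1,\tau_2]}\frac{|z^\circ(\lambda)|}{V_\lambda(z)}.$$
The test rejects if $T_n$ exceeds the $(1-\alpha)$-quantile $q_\alpha$ of $T(Z_m)$.

In the limit, the two tests miss the change with probabilities
$$\beta_W(\alpha,s)=P\big(\|Z_m^\circ+s\delta_\tau\|\le u_\alpha\big),\qquad \beta_{SN}(\alpha,s)=P\big(T(Z_m+s\delta_\tau)\le q_\alpha\big).$$
Our lower bounds also hold with strict inequalities in these events. By the portmanteau theorem, the results therefore apply to the upper and lower limits of the finite-sample miss probabilities.

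Throughout, we write
$$a=\log(1/\alpha),\qquad b=\log(1/\beta),\qquad H_1=1-D/2.$$
If $m=1$, terms with exponent $m/(m-1)$ are to be omitted from minima.

**Theorem 1.** *Put*
$$S_{SN}=a^{(3-D)/2}\,b^{m/2},\qquad S_W=a^{m/2}+\min\Big\{b^{m/2},\ \big(a^{m/2}b^{H_1}\big)^{m/(m-1)}\Big\}.$$
*There are $c,C,\alpha_0>0$, depending only on $m,D,\tau,\tau_1,\tau_2$, such that for all $\alpha\le\alpha_0$, all $\beta\le1/2$ and $\bullet\in\{W,SN\}$,*
$$\beta_\bullet(\alpha,s)\le\beta\ \text{ if }|s|\ge CS_\bullet,\qquad\qquad \beta_\bullet(\alpha,s)>\beta\ \text{ if }|s|\le cS_\bullet .$$

The ratio $S_{SN}/S_W$ is thus the price of self-normalization.

**Corollary 1.**

(a) *If $m\le2$, then $S_{SN}/S_W\ge c\,a^{(3-D-m)/2}$, which tends to infinity as $\alpha\to0$.*

(b) *If $m\ge3$, then $S_{SN}/S_W$ tends to $0$ or to $\infty$ whenever $b/a^{(m-3+D)/m}$ does.*

(c) *Let $m\ge3$, $\alpha\to0$ and $a^{(3-D)/2}\ll|s|\ll a^{m/2}$. Then the limiting power of the self-normalized test tends to $1$. That of the Wilcoxon test tends to $0$, and so does that of the two-sample test based on $|W_n(\tau)|$.*

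The next theorem concerns a fixed level. It involves the small ball constant of standard fractional Brownian motion $B_{H_1}$,
$$\kappa=-\lim_{y\to0}y^{1/H_1}\log P(\|B_{H_1}\|\le y),$$
which exists in $(0,\infty)$ by Li and Linde (1998). For $1\le k\le m$, put
$$\gamma_k=\Big(\frac{(1-kD)(2-kD)}{2\,k!}\Big)^{1/2}.$$

**Theorem 2.** *Fix $\alpha\in(0,1)$ and let $s\to+\infty$ or $s\to-\infty$. Then $-\log\beta_{SN}(\alpha,s)\asymp|s|^{2/m}$ for every $m$, and $-\log\beta_W(\alpha,s)\asymp|s|^{2/m}$ for $m\le2$. For $m\ge3$,*
$$-\log\beta_W(\alpha,s)\ \sim\ \kappa\,\tau^*\left(\frac{m\,\gamma_m^{1/m}\,|s|^{(m-1)/m}}{\gamma_1u_\alpha}\right)^{1/H_1},$$
*where*
$$\tau^*=\begin{cases}\min(\tau,1-\tau)& m\text{ odd},\\ 1-\tau& m\text{ even},\ s>0,\\ \tau& m\text{ even},\ s<0.\end{cases}$$

For $m\ge3$ the exponent $(m-1)/(mH_1)$ exceeds $2/m$, so the Wilcoxon test is the more powerful one for very large shifts. Together with Corollary 1(c), this shows that the two power curves cross at every sufficiently small level.

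The threshold $m=3$ has the following explanation. The Hermite process is the integrated $m$-th power of a Gaussian field. Displacing the field by $r$ has probability about $e^{-cr^2}$ and imitates a level shift of height $r^m$. Unlike a real shift, it also magnifies the local fluctuations by $r^{m-1}$. Suppressing them again has probability about $\exp(-cr^{(m-1)/H_1})$, and this second cost dominates exactly when $m\ge3$.

The self-normalizer therefore carries information about the change, and one may ask how best to use it. For a continuous non-decreasing function $\psi$, the *$\psi$-test* observes $z=Z_m^\circ+s\delta_\tau$ and rejects if
$$|z(\lambda)|>\psi\big(V_\lambda(z)\big)\quad\text{for some }\lambda\in[\tau_1,\tau_2].$$
Constant $\psi$ gives the trimmed Wilcoxon test, and linear $\psi$ gives the self-normalized test. Other choices need the true normalization.

**Theorem 3.** *Put*
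$$S_*=\min\Big\{a^{m/2},\ \big(a^{H_1}b^{m/2}\big)^{m/(m-1)}\Big\}.$$
*There are $c,C,C',\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $\alpha\le\beta\le1/2$.*

(a) *The test with $\psi(V)=C\min\{a^{m/2},(a^{H_1}V)^{m/(m-1)}\}$ has level at most $\alpha$. It misses with probability at most $\beta$ if $|s|\ge C'S_*$.*

(b) *Every $\psi$-test of level at most $\alpha$ misses with probability greater than $\beta$ if $|s|\le cS_*$.*

## 3 Examples

Table 1 lists the growth exponents of the detectable shift for $H=0.7$.

| $m$ | $S_W$ in $a$ | $S_{SN}$ in $a$ | $S_*$ in $a$ | $S_W$ in $b$ | $S_{SN}$ in $b$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 1.2 | 0.5 | 0.5 | 0.5 |
| 2 | 1 | 1.35 | 1 | 1 | 1 |
| 3 | 1.5 | 1.4 | 1.35 | 1.35 | 1.5 |
| 6 | 3 | 1.45 | 1.14 | 1.14 | 3 |

*Table 1: Exponents of $a$ for fixed $\beta$, and of $b$ for fixed $\alpha$.*

These are asymptotic orders, with $n\to\infty$ taken first. They do not decide which test is better at, say, level 5% and power 80%.

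Every rank occurs under our assumptions. Consider the non-atomic vector measure $\mathbf m(A)=\big(\mathrm E\,1_A(\xi_1)\mathrm{He}_q(\xi_1)\big)_{0\le q\le m}$. Let $P_m$ be the Legendre polynomial and $\varphi$ the normal density. For small $\epsilon>0$, the function $\frac12+\epsilon P_m1_{[-1,1]}/\varphi$ takes values in $[0,1]$. By Lyapunov's convexity theorem, its $\mathbf m$-integral is the measure of a set $A$. Thus $\mathbf m(A)=(\frac12,0,\dots,0,y)$ with $y\ne0$. Repeated bisection of $A$ and $A^c$ by the same theorem yields a function $G_0$ with
$$\mathbf m(G_0\le x)=\big(x,0,\dots,0,2y\min(x,1-x)\big),\qquad 0\le x\le1.$$
Then $G=G_0-\frac12$ has a uniform marginal, rank $m$ and $\bar J\ne0$.

The proofs use only the limit (1). The results therefore hold equally for the CUSUM test and its self-normalized version, with $m$ the Hermite rank of $G$.

## 4 Proofs

We abbreviate
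$$\theta=\frac{m-1}m,\qquad \nu=\frac1{H_1},\qquad \kappa_1=\kappa\gamma_1^{-\nu}.$$
Note that $(H-1)\theta=H-H_1$, $1<\nu<2$ and $\theta\nu<1$. Fix $p$ with $\max\{2,(m-1)\nu\}<p<2/D$. Constants $c,C>0$ may change from line to line, and $\operatorname{osc}_I$ denotes the oscillation on an interval $I$.

Let $\chi$ be the centered generalized Gaussian field on $\mathbb R$ with covariance $|t|^{-D}$. For $0\le k\le m$, let $Y_k(t)=\int_0^t{:}\chi^k{:}$ be its integrated Wick powers. Then $Z_m=\gamma_mY_m$, and $\gamma_1Y_1$ is a standard fractional Brownian motion with parameter $H_1$.

We split $\chi$ by scales, a device familiar from multiplicative chaos (Bacry and Muzy, 2003). We have
$$|t|^{-D}=D(D+1)\int_0^\infty(1-|t|/y)_+\,y^{-D-1}dy.$$
Cutting the integral at $y=\varrho$ gives $\chi=U_\varrho+\chi_\varrho$ with independent summands. The part $U_\varrho$, from $y>\varrho$, is a continuous stationary process distributed as $\varrho^{-D/2}U(\cdot/\varrho)$, where $U=U_1$. The restrictions of $\chi_\varrho$ to intervals at distance at least $\varrho$ are independent. Moreover,
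$$Y_k(t)=\sum_{j=0}^k\binom kj\int_0^t{:}U_\varrho^{k-j}{:}\ {:}\chi_\varrho^j{:}\ . \tag{2}$$

We use three standard tools; see Janson (1997) and Li and Shao (2001).

*Moment bounds.* Let $\chi_*$ be $\chi$ or $\chi_\varrho$, let $g$ be bounded and deterministic, and let $1\le k\le m$ and $q\ge2$. The covariance of $\chi_*$ lies between $0$ and $|t|^{-D}$, and $1-kD/2>1/2$. Hypercontractivity and dyadic chaining therefore give
$$\Big\|\sup_{t\le L}\Big|\int_0^tg\,{:}\chi_*^k{:}\Big|\Big\|_{L^q}\le Cq^{k/2}L^{1-kD/2}\sup|g|, \tag{3}$$
with $C$ independent of $q,L,\varrho$. In particular,
$$P(\|Z_m\|>x)\le C\exp(-cx^{2/m}). \tag{4}$$

*Shifts.* A bounded function $g$ with compact support has squared Cameron–Martin norm
$$|g|_*^2=C_D\iint(g(x)-g(y))^2|x-y|^{D-2}\,dx\,dy.$$
If this is finite, replacing $\chi$ by $\chi+g$ turns $Y_m$ into $Y_m^g=\sum_{k=0}^m\binom mk\int_0^\cdot g^{m-k}dY_k$. The Cameron–Martin formula and Hölder's inequality give, for $\eta>0$,
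$$P(Y_m\in\mathcal A)\ge\Big(P(Y_m^g\in\mathcal A)\,e^{-|g|_*^2/(2\eta)}\Big)^{1+\eta}. \tag{5}$$

*Convex sets.* For a centered Gaussian law, translating a closed symmetric convex set does not increase its probability (Anderson, 1955). The probability of an intersection of such sets is at least the product of their probabilities (Royen, 2014).

The proof of Theorem 1 rests on Lemmas 1 to 4. Lemmas 2 and 3, and later Lemma 5, estimate the probability that a Hermite process stays close to a steep function. For shifted Gaussian balls, see Kuelbs, Li and Linde (1994).

**Lemma 1.** *For disjoint intervals $I_1,\dots,I_M\subset[0,\infty)$ of length $L$, and for $0<y\le1$,*
$$\mathrm E\exp\sum_{j\le M}\operatorname{osc}_{I_j}U\le e^{C_LM},\qquad P\Big(\sup_{t\le L}\Big|\int_0^t(U-U(0))\Big|\le y\Big)\ge e^{-C_Ly^{-2/3}}.$$

*Proof of Lemma 1.* Let $\mathsf W$ be a Brownian motion. The process $y^{-1/2}(\mathsf W(t)-\mathsf W(t-y))$ has covariance $(1-|t|/y)_+$. Hence, for every step function $g$,
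$$\operatorname{Var}\int g\,dU\le D(D+1)\int_1^\infty\frac4y\,y^{-D-1}dy\int g^2\le4\int g^2 .$$
So $2\mathsf W$ is distributed as the sum of $U-U(0)$ and an independent centered Gaussian process. By Jensen's and Anderson's inequalities, it suffices to prove the two bounds for $2\mathsf W$. The first follows from the independence of increments. The second is the small ball estimate for integrated Brownian motion of Khoshnevisan and Shi (1998). $\Box$

Call an interval $I=[t_0,t_0+L]$ *regular* if $\operatorname{osc}_IU\le K$. Put $v=U(t_0)$ and $B(t)=\int_{t_0}^t\chi_1$. By (2) and (3), on a regular interval,
$$Y_m(t)-Y_m(t_0)=\int_{t_0}^t{:}U^m{:}\ +\ mv^{m-1}B(t)+\mathcal R(t), \tag{6}$$
where, with $C$ depending on $K$ and $L$,
$$\sup_I|{:}U^m{:}-v^m|\le C(1+|v|)^{m-1},\qquad \mathrm E\big(\sup\nolimits_I\mathcal R^2\mid U\big)^{1/2}\le C(1+|v|)^{m-2}.$$

**Lemma 2.** *For an interval $J\subset[0,1]$ of positive length, put*
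$$\Gamma_J=\sup_{\ell}\frac{(1+|\ell'|)^\theta}{\|Z_m-\ell\|_{L^2(J)}},$$
*where $\ell$ ranges over all affine functions. Then $P(\Gamma_J>x)\le C\exp(-cx^\nu)$.*

*Proof of Lemma 2.* We may replace $Z_m$ by $Y_m$. For a regular interval $I=[t_0,t_0+1]$, define
$$\zeta_1=\int_0^1Y_m(t_0+t)(12t-6)\,dt,\qquad \zeta_2=\int_0^1Y_m(t_0+t)(6t^2-6t+1)\,dt.$$
On an affine function these functionals give the slope and $0$, respectively. Therefore
$$\|Y_m-\ell\|_{L^2(I)}\ge c\,(|\zeta_1-\ell'|+|\zeta_2|). \tag{7}$$

For $1\le k\le m$, the second functional applied to $\int_0^\cdot{:}\chi_1^k{:}$ has positive variance. Indeed, that variance is a constant times the integral of $|\hat g|^2$ against the Fourier transform of the $k$-th power of the covariance of $\chi_1$, where $g\ne0$ has compact support. This transform is non-negative, continuous and positive at $0$, and $\hat g$ has isolated zeros.

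Given $U$, the component of $\zeta_2$ in the $m$-th chaos of $\chi_1$ does not depend on $U$. So $\operatorname{Var}(\zeta_2\mid U)\ge c$. For large $|v|$, (6) gives the lower bound $c|v|^{2m-2}$. Thus
$$\mathrm E(\zeta_2^2\mid U)\ge c(1+|v|)^{2m-2},\qquad \mathrm E(\zeta_1^2\mid U)\le C(1+|v|)^{2m}.$$
Apply hypercontractivity and the Paley–Zygmund inequality to $\zeta_2$, and Chebyshev's inequality to $\zeta_1$. With conditional probability at least some $p_0>0$, we obtain $|\zeta_2|\ge c(1+|\zeta_1|)^\theta$. Since $x\mapsto(1+|x|)^\theta$ is 1-Lipschitz, (7) then yields
$$\|Y_m-\ell\|_{L^2(I)}\ge c(1+|\ell'|)^\theta\quad\text{for all affine }\ell. \tag{8}$$

For large $N$, the interval $NJ$ contains $M\ge cN$ unit intervals at mutual distance at least $1$. Take $K=2(C_1+1)$, with $C_1$ from Lemma 1. Then at least half of these intervals are regular, except with probability $e^{-M}$. Given $U$, the events (8) are independent. By Hoeffding's inequality, at least $p_0M/4$ of them occur, except with probability $Ce^{-cN}$.

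We now rescale by self-similarity. With probability at least $1-Ce^{-cN}$, all affine $\ell$ satisfy
$$\|Y_m-\ell\|_{L^2(J)}\ge cN^{-H}(1+N^{H-1}|\ell'|)^\theta\ge cN^{-H_1}(1+|\ell'|)^\theta .$$
Taking $N=(cx)^\nu$ proves the lemma. $\Box$

**Lemma 3.** *Let $w$ equal $w_1\ne0$ on $[0,\tau]$ and $w_2\ne0$ on $(\tau,1]$, and let $\eta>0$. There are $C,r_0$ such that for $r\ge r_0$ and $r^2\le N\le r^p$,*
$$P\Big(\big\|Y_m^\circ+r^m(w_2^m-w_1^m)\delta_\tau\big\|\le(1+\eta)mr^{m-1}N^{-H_1}\Big)\ge\exp\Big(-Cr^2-N\Big(\kappa_1\int_0^1|w|^{(m-1)\nu}+\eta\Big)\Big).$$

*Proof of Lemma 3.* We rescale to $[0,N]$. Put $R=rN^{-D/2}$, and let $v(t)=Rw(t/N)$ on $[0,N]$ and $v=0$ elsewhere. Since $R\ge N^{1/p-D/2}$, it dominates every power of $\log N$.

We have $(\int_0^\cdot w^m)^\circ=(w_1^m-w_2^m)\delta_\tau$. So the event in the lemma has the same probability as the event $\{Y_m\in\mathcal A\}$ that $Y_m-\int_0^\cdot v^m$ stays within $(1+\eta)mR^{m-1}$ of its chord on $[0,N]$. We first confine the term that is linear in the field, and then cancel all other terms by a deterministic shift.

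*Step 1: confinement.* Let $\varrho=(\log N)^{-6/(1-D)}$. Write $[t_1,t_1']=[0,N\tau]$ and $[t_2,t_2']=[N\tau,N]$. Let $E_1$ be the event that, for $i=1,2$,
$$\sup_{t_i\le t\le t_i'}\Big|\int_{t_i}^tU_\varrho\Big|\le|w_i|^{1-m},\qquad \Big|\int_{t_i}^{t_i'}U_\varrho\Big|\le\frac1N,\qquad \sup_{[0,N]}|U_\varrho|\le\varrho^{-D/2}\log N .$$
All these conditions are symmetric and convex. By Anderson's inequality, the first is at least as likely as the same condition for $\chi$, which has probability
$$\exp\big(-(\kappa_1+o(1))(t_i'-t_i)|w_i|^{(m-1)\nu}\big).$$
The second has probability at least $cN^{-2}$, and the probability of the third tends to $1$. By Royen's inequality,
$$P(E_1)\ge\exp\Big(-N\kappa_1\int_0^1|w|^{(m-1)\nu}-o(N)\Big). \tag{9}$$

Divide both intervals into blocks $I_j$ with lengths between $\log^2N$ and $2\log^2N$. For a sufficiently large constant $A\ge2$, let $E_2\subset E_1$ be the event that in addition, for all $j$ and $1\le k\le m$,
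$$\operatorname{osc}_{I_j}\int_0^\cdot\chi_\varrho\le\frac1{\log N},\qquad \operatorname{osc}_{I_j}Y_k\le(\log N)^A. \tag{10}$$
Given $U_\varrho$ in $E_1$, each of these conditions fails with probability $O(N^{-2})$. For the first, the increments of the Gaussian process $\int_0^\cdot\chi_\varrho$ have variance at most $C\varrho^{1-D}|t-t'|$. Its oscillation on a block is therefore $O((\log N)^{-3/2})$ outside such an event. For the second, the coefficients in (2) are bounded by a power of $\log N$, and we apply (3) with $q=2\log N$. Hence $P(E_2)\ge P(E_1)/2$.

*Step 2: freezing the block increments.* Consider the numbers $\int_{I_j}U_\varrho$ and the increments of $Y_1,\dots,Y_m$ over the blocks. There are $O(N/\log^2N)$ of them, and on $E_2$ they are bounded by a power of $\log N$. Their joint range is covered by $e^{O(N/\log N)}$ cubes of side $N^{-2}$.

By the pigeonhole principle, there is an event $E_3\subset E_2$ that still satisfies (9) and on which all these numbers lie in one cube. Let $y_j$ and $z_{j,k}$ be their values at one fixed point of $E_3$, and put $z_{j,0}=|I_j|$. By (10), $|z_{j,1}-y_j|\le1/\log N$.

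*Step 3: the shift.* Let $v_j$ be the value of $v$ on $I_j$. We choose $e_j$ so that
$$\sum_{k=0}^m\binom mk(v_j+e_j)^{m-k}z_{j,k}=v_j^m|I_j|+mv_j^{m-1}y_j. \tag{11}$$
For $|e_j|\le1$, the difference of the two sides, divided by $mv_j^{m-1}$, equals
$$e_j|I_j|+z_{j,1}-y_j+O\big((\log N)^A/R\big).$$
The intermediate value theorem gives a solution with $|e_j||I_j|\le2/\log N$. Put $e=\sum_je_j1_{I_j}$ and $g=v+e$, and consider
$$Q=Y_m^g-\int_0^\cdot v^m-m\int_0^\cdot v^{m-1}U_\varrho .$$
On $E_3$, the increment of $Q$ over each block is $O(R^{m-1}N^{-2})$ by (11). The same expansion, together with (10), bounds its oscillation within each block by $O(R^{m-1}/\log N)$. Hence $\sup|Q|=o(R^{m-1})$.

On $E_1$, the integral $\int_0^tv^{m-1}U_\varrho$ is bounded by $(1+o(1))R^{m-1}$ and is $o(R^{m-1})$ at $t=N$. Therefore $Y_m^g\in\mathcal A$ on $E_3$.

*Step 4: the cost of the shift.* By scaling, $|v|_*^2=CR^2N^D=Cr^2$. The steps of $e$ have length at least $1$, so
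$$\int(e(x+t)-e(x))^2dx\le4\min(|t|,1)\int e^2 .$$
This gives $|e|_*^2\le C\int e^2=o(N)$. The lemma follows from (9) for $E_3$ and from (5), applied with a sufficiently small parameter. $\Box$

Taking $\{w_1^m,w_2^m\}=\{1,2\}$ and $\eta=1$, we obtain, for either sign, $r\ge r_0$ and $r^2\le N\le r^p$,
$$P\big(\|Z_m^\circ\pm\gamma_mr^m\delta_\tau\|\le2m\gamma_mr^{m-1}N^{-H_1}\big)\ge e^{-CN}. \tag{12}$$
The seminorm $V_\tau$ vanishes on $\delta_\tau$ and on linear functions, and $V_\tau(z)\le2\|z\|$. So on the event in (12), for $r_0$ large,
$$|Z_m^\circ(\tau)|\ge cr^m,\qquad V_\tau(Z_m)\le4m\gamma_mr^{m-1}N^{-H_1}. \tag{13}$$

From now on, let $\Gamma=\max(\Gamma_{[0,\tau_1]},\Gamma_{[\tau_2,1]})$, and let $\lambda$ range over $[\tau_1,\tau_2]$. If $\sigma_1,\sigma_2$ are the slopes of the interpolant of $Z_m$ at $0,\lambda,1$, then $Z_m^\circ(\lambda)=\lambda(1-\lambda)(\sigma_1-\sigma_2)$. One of the slopes therefore has modulus at least $|Z_m^\circ(\lambda)|$, which gives
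$$|Z_m^\circ(\lambda)|^\theta\le\Gamma\,V_\lambda(Z_m). \tag{14}$$

**Lemma 4.** (a) *Let $0<\eta\le1$. For all large $y$, with probability at least $\exp(-Cy^{2/m})$,*
$$V_\lambda(Z_m+s\delta_\tau)\ge y,\qquad |Z_m^\circ(\lambda)|\le\eta y\qquad\text{for all }s,\lambda.$$

(b) *For every sufficiently small $c_0>0$ and all $b\ge\log2$, with probability greater than $e^{-b}$,*
$$V_\lambda(Z_m+s\delta_\tau)\ge c_0b^{m/2},\qquad |Z_m^\circ(\lambda)|\le c_0b^{m/2}+C\qquad\text{for all }s,\lambda.$$

*Proof of Lemma 4.* The quantity $V_\lambda(Z_m+s\delta_\tau)$ is at least the $L^2[0,\tau_1]$-distance of $Z_m$ from the affine functions.

(a) Let $z_0(t)=t+\phi(t)$, where $\phi\ne0$ is smooth, supported in $(0,\tau_1)$, and $|\phi'|\le\frac12$. Let $d>0$ be the distance just described for $z_0$. Choose a smooth $g$ with compact support and $g^m=z_0'$ on $[0,1]$. Then $\|Y_m^{rg}-r^mz_0\|=O_P(r^{m-1})$. By (5) with $\gamma_mr^m=2y/d$,
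$$P\big(\|Z_m-(2y/d)z_0\|\le\eta y/2\big)\ge\exp(-Cy^{2/m}).$$
On this event both inequalities hold, because $z_0^\circ$ vanishes on $[\tau_1,\tau_2]$.

(b) For $b$ above a constant $b_0$, apply (a) with $\eta=1$ and with $y$ the maximum of $c_0b^{m/2}$ and the threshold in (a). For $b\le b_0$, use the event $\{\Gamma\le C,\ \|Z_m^\circ\|\le C\}$. It has probability greater than $1/2$ for large $C$, and on it $V_\lambda\ge1/C$. $\Box$

*Proof of Theorem 1.* We first locate the critical values. By (14), $T(Z_m)\le\Gamma\|Z_m^\circ\|^{1/m}$. Lemma 2 and (4) then give the upper bounds in
$$u_\alpha\asymp a^{m/2},\qquad q_\alpha\asymp a^{H_1+1/2}=a^{(3-D)/2}\qquad(\alpha\le\alpha_0). \tag{15}$$
The lower bounds follow from (12) and (13) with $N=r^2=ca$. The order of $u_\alpha$ is classical; see Ledoux (1990), and Moldavskaya (2026) for the constants in such tails.

*The self-normalized test.* We have $V_\tau(Z_m+s\delta_\tau)\le2\|Z_m\|$. So a miss implies $|s|\tau(1-\tau)\le2(1+q_\alpha)\|Z_m\|$, and by (4),
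$$\beta_{SN}(\alpha,s)\le C\exp\big(-c\,(|s|/(1+q_\alpha))^{2/m}\big). \tag{16}$$
This proves the first assertion. On the event of Lemma 4(b), with $c_0$ fixed,
$$T(Z_m+s\delta_\tau)\le\frac{|s|}{c_0b^{m/2}}+C.$$
By (15), this is less than $q_\alpha$ if $|s|\le cS_{SN}$ and $\alpha\le\alpha_0$.

*The Wilcoxon test.* A miss means that $Z_m$ stays within $u_\alpha$ of the function $tZ_m(1)-s\delta_\tau(t)$. Its slopes before and after $\tau$ satisfy
$$\sigma_2-\sigma_1=s. \tag{17}$$
Hence a miss implies both $\Gamma\ge(|s|/2)^\theta/u_\alpha$ and $\|Z_m^\circ\|\ge|s|\tau(1-\tau)-u_\alpha$. For $|s|\ge Cu_\alpha$, Lemma 2 and (4) give
$$\beta_W(\alpha,s)\le C\exp\big(-c|s|^{2/m}-c(|s|^\theta/u_\alpha)^\nu\big). \tag{18}$$
With (15), this proves the first assertion.

Conversely, apply (12) with $\gamma_mr^m=|s|$ and $N=\max\{r^2,(4m\gamma_mr^{m-1}/u_\alpha)^\nu\}$. If $u_\alpha$ is bounded below and $|s|$ is large, then $N\le r^p$, and
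$$\beta_W(\alpha,s)\ge\exp\big(-C|s|^{2/m}-C(|s|^\theta/u_\alpha)^\nu\big). \tag{19}$$
For $m=1$ the second term in the exponent is absorbed by the first.

Now let $|s|\le cS_W$. If $|s|\le u_\alpha$, then $\beta_W(\alpha,s)\ge P(\|Z_m^\circ\|<u_\alpha/2)>1/2$ for $\alpha\le\alpha_0$. If $|s|>u_\alpha$ and $c$ is small, then by (15), $|s|$ is at most $2c$ times the minimum in $S_W$. The right-hand side of (19) then exceeds $e^{-b}$. $\Box$

*Proof of Corollary 1.* Part (a) follows from $S_W\le Ca^{m/2}b^{m/2}$.

For (b), note that $S_{SN}/a^{m/2}=(b/a^{(m-3+D)/m})^{m/2}$. This settles the limit $0$. For the limit $\infty$, we must also compare $S_{SN}$ with the minimum in $S_W$. Along subsequences with $a\to\infty$, we have $S_{SN}/b^{m/2}\to\infty$. If $a$ stays bounded, then $b\to\infty$, and we use $H_1m/(m-1)<m/2$.

In (c), the first assertion follows from (15) and (16). By (12) and (13), both other tests have critical values at least $ca^{m/2}$. Their limiting statistics are at most $\|Z_m^\circ\|+|s|=o_P(a^{m/2})$. $\Box$

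For Theorem 2 we need an upper bound that matches the constant in Lemma 3.

**Lemma 5.** *Let $m\ge2$, $u>0$ and $x_1,x_2\ge0$, and put $J^1=[0,\tau]$, $J^2=[\tau,1]$. Let $E(s)$ be the event that, for $i=1,2$, the path of $Y_m$ on $J^i$ stays within $u$ of an affine function whose slope has modulus at least $x_is$. Then*
$$\limsup_{s\to\infty}\Big(\frac u{ms^\theta}\Big)^\nu\log P(E(s))\le-\kappa_1\big(\tau x_1^{\theta\nu}+(1-\tau)x_2^{\theta\nu}\big).$$
*If $m$ is even and, for some $i$ with $x_i>0$, the slope is required to be negative, then the limit is $-\infty$.*

*Proof of Lemma 5.* Fix $L\ge1$. Let $\operatorname{d}(z)$ be the uniform distance of $z$ from the affine functions on $[0,L]$. Put $\Phi(y)=P(\operatorname{d}(B)\le y)$, where $B=\int_0^\cdot\chi_1$. We claim that
$$\limsup_{y\to0}y^\nu\log\Phi(y)\le-\kappa_1L. \tag{20}$$
Since $Y_1=B+\int_0^\cdot U$, independence and Lemma 1 give
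$$\Phi(y)\le e^{Cy^{-5/6}}P\big(\operatorname{d}(Y_1)\le y+y^{5/4}\big).$$
By Royen's inequality, adding the condition $\sup_{[0,L]}|Y_1|\le1$ loses only a constant factor. The approximating affine function then lies within $y^{5/4}$ of one of $O(y^{-5/2})$ fixed functions. By Anderson's inequality,
$$\Phi(y)\le Cy^{-5/2}e^{Cy^{-5/6}}P\big(\sup\nolimits_{[0,L]}|Y_1|\le y+2y^{5/4}\big).$$
As $\nu>1$, this proves (20).

Now fix $\epsilon,K>0$ and $0<\eta<1$. Rescale to $[0,N]$, where
$$N=(m\epsilon s^\theta/u)^\nu,\qquad R=(sN^{H-1})^{1/m}.$$
The bounds on the slopes become $x_iR^m$, and the distance $u$ becomes $uN^H=m\epsilon R^{m-1}$. In particular, $R\to\infty$.

Fill each $NJ^i$ with blocks of length $L$, separated by gaps of length $1$. Suppose that $x_i>0$, and consider a regular block in $NJ^i$. Given $U$, we bound the probability that on this block $Y_m$ stays within $m\epsilon R^{m-1}$ of an affine function with such a slope. There are two cases, according to the value $v$ in (6).

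- If $|v|\le(1-\eta)x_i^{1/m}R$, the increment over the block is $Lv^m$ plus a term of conditional $L^2$-norm $O(R^{m-1})$. By Chebyshev's inequality, the probability is $O(R^{-2})$.
- Otherwise, divide (6) by $mv^{m-1}$. The remainder becomes $O(R^{-1})$ in conditional $L^2$-norm, and the first term is deterministic given $U$. By Anderson's inequality, the probability is at most $\Phi\big((1-\eta)^{-m}x_i^{-\theta}\epsilon\big)+O(R^{-2})$.

Given $U$, these events are independent across blocks. By Lemma 1, a proportion at least $1-\eta$ of the blocks in each $NJ^i$ is regular, except with probability $2\exp(-c_L(\eta K-C_L)N)$. Letting $s\to\infty$ and then $K\to\infty$, we obtain
$$\limsup_{s\to\infty}\frac1N\log P(E(s))\le\frac{1-\eta}{L+1}\sum_{i:\,x_i>0}|J^i|\log\Phi\big((1-\eta)^{-m}x_i^{-\theta}\epsilon\big).$$
Multiply by $\epsilon^\nu$ and let $\epsilon\to0$, using (20). Then let $L\to\infty$ and $\eta\to0$. This proves the first assertion.

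If $m$ is even and the slope is negative, the conditional probability for a regular block is at most
$$\frac{C(1+|v|)^{2m-2}}{(v^m+x_iR^m/2)^2}=O(R^{-2}),$$
uniformly in $v$. The same argument gives the limit $-\infty$. $\Box$

*Proof of Theorem 2.* By Lemma 2, $Z_m$ is almost surely not affine on $[\tau_1,\tau_2]$. Hence $u_\alpha,q_\alpha>0$.

The upper bound on $\beta_{SN}$ is (16). The lower bound follows from Lemma 4(a) with $\eta=\min(1,q_\alpha/3)$ and $y=3|s|/q_\alpha$. For $m\le2$ we have $\theta\nu<2/m$, so the assertion on $\beta_W$ follows from (18) and (19).

Let $m\ge3$. Since $Z_m=\gamma_mY_m$, it suffices to prove, for each $u>0$, that
$$\Big(\frac u{m|s|^\theta}\Big)^\nu\log P\big(\|Y_m^\circ+s\delta_\tau\|\le u\big)\longrightarrow-\kappa_1\tau^*. \tag{21}$$

*Lower bound.* Apply Lemma 3 with
$$r^m=|s|,\qquad w_2^m-w_1^m=\operatorname{sgn}s,\qquad N=\big((1+\eta)mr^{m-1}/u\big)^\nu.$$
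Here $r^2=o(N)$, because $(m-1)\nu>2$. Let $\eta\to0$, and let one of $w_1,w_2$ tend to $0$. For odd $m$, either may be chosen. For even $m$, choose $w_1$ if $s>0$ and $w_2$ if $s<0$. In each case we can make $\int_0^1|w|^{(m-1)\nu}$ tend to $\tau^*$.

*Upper bound.* On the event in (21), the slopes of $tY_m(1)-s\delta_\tau(t)$ satisfy (17). Fix an integer $k\ge2$. For some $j\in\{0,\dots,k-1\}$,
$$|\sigma_1|\ge\frac jk|s|,\qquad|\sigma_2|\ge\frac{k-1-j}k|s|.$$
We have $x^{\theta\nu}\ge x$ on $[0,1]$. By Lemma 5, each of these $k$ cases has upper limit at most $-\kappa_1\min(\tau,1-\tau)(1-1/k)$. Letting $k\to\infty$ settles odd $m$.

For even $m$, the last part of Lemma 5 lets us assume $\sigma_1,\sigma_2\ge-|s|/k$. Then $\sigma_2\ge(1-1/k)|s|$ if $s>0$, and $\sigma_1\ge(1-1/k)|s|$ if $s<0$. Apply Lemma 5 again and let $k\to\infty$. $\Box$

*Proof of Theorem 3.* (a) By (4) and Lemma 2, with probability at least $1-\alpha$ we have $\|Z_m^\circ\|\le Ca^{m/2}$ and $\Gamma\le Ca^{H_1}$. By (14), the test then accepts under the hypothesis, provided the constant in $\psi$ is large.

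With probability at least $1-\beta$ we have $\|Z_m\|\le Cb^{m/2}$. In that case
$$|z(\tau)|\ge|s|\tau(1-\tau)-Cb^{m/2},\qquad \psi(V_\tau(z))\le CS_*.$$
Since $\log2\le b\le a$ implies $b^{m/2}\le CS_*$, the test rejects if $|s|\ge C'S_*$.

(b) Let the $\psi$-test have level at most $\alpha$, and let $V$ be bounded below by a positive constant. Take $N=ca$, with $c$ so small that the bound in (12) exceeds $\alpha$. Let $r$ be the largest number with
$$r^2\le N,\qquad 4m\gamma_mr^{m-1}N^{-H_1}\le V.$$
For $\alpha\le\alpha_0$, this number exists and satisfies $r\ge r_0$ and $N\le r^p$. Under the hypothesis, the test cannot reject on the whole event in (12). By (13) and the monotonicity of $\psi$,
$$\psi(V)\ge cr^m\ge c_1\min\big\{a^{m/2},(a^{H_1}V)^{m/(m-1)}\big\}. \tag{22}$$
Only $\alpha_0$, and not $c_1$, depends on the lower bound for $V$.

Apply Lemma 4(b) with a fixed $c_0\le c_1/4$, and put $V_0=c_0b^{m/2}$. Since $b\le a$, (22) gives $V_0+C\le\psi(V_0)/2$ for $\alpha\le\alpha_0$. It also gives $|s|<\psi(V_0)/2$ whenever $|s|\le cS_*$ with $c$ small. So, with probability greater than $\beta$,
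$$|z(\lambda)|\le|s|+V_0+C<\psi(V_0)\le\psi(V_\lambda(z))\quad\text{for all }\lambda\in[\tau_1,\tau_2],$$
and the test misses the change. $\Box$
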